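# Open-Set Heterogeneous Domain Adaptation: Fast Learning Bounds and the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In open-set heterogeneous domain adaptation (OSHeDA), the target domain has its own feature space and contains classes absent from the source. Pham et al. (2025) bounded the target error by the source error, an open-set difference, and a remainder. The remainder consists of square roots of Jensen–Shannon (JS) divergences, pseudo-label noise and complexity terms. We first prove a two-sided bound that is never worse in order. For models that fit the data, it is linear in all of these quantities, apart from one dimension-free sampling term. We then determine the minimax target error of OSHeDA up to universal constants, with no logarithmic gap, whenever the unknown class is not negligible. The rate is given jointly in the three sample sizes, the class prior, the dimension, the approximation error, the JS divergence and the number of candidate representation mappings. It is attained by a two-stage method that never estimates a divergence.

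## 1 Introduction

A deployed classifier often meets data recorded in a new format, together with classes it was never trained on. Pham et al. (2025) formalized this situation as OSHeDA. The learner receives labeled source data, a few labeled target examples of the known classes, and unlabeled target data. It must classify the known classes and reject the rest.

Their main theorem controls the target error through the JS divergence $J$ between the two domains in a shared representation space. Ignoring logarithms and the class prior, its finite-sample remainder has order
$$\sqrt J+\sqrt{d/n_s}+\sqrt{d/n_u}.$$
Here $d$ is the dimension of the model class, and $n_s,n_u$ count source and unlabeled target examples.

This result leaves two gaps. First, the remainder does not shrink when the model fits the data well. Second, $J$ is a population quantity that the learner does not observe. The theorem therefore does not say what error can be reached, or how many target labels it takes to find well-aligned representations.

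We close both gaps. Our contributions are as follows:

- We strengthen the learning bounds of Pham et al. for every bounded loss. When the source error, source rejection rate and open-set difference are small, the three terms above are replaced by their squares (Proposition 1 and Theorem 1).
- We determine the minimax target error under the 0-1 loss, including its logarithmic factors (Theorem 2, our main result).
- We give a method that attains this rate without knowing the approximation error or the divergence (Theorem 3).

## 2 Related Works

**Open-set and heterogeneous domain adaptation.** The open-set difference is due to Fang et al. (2020) and is related to the risk estimator of Kiryo et al. (2017). Fang et al. (2022) analyze heterogeneous adaptation without unknown classes, and Garg et al. (2022) study open-set label shift. Li et al. (2026) bound the target error under label mismatch by the square root of a $\chi^2$ divergence. The closest work is Pham et al. (2025). Their lower bound concerns a fixed model, whereas ours holds for all learners.

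**Fast rates in closed-set adaptation.** Shui et al. (2020) give JS bounds, and Wang and Mao (2024) obtain fast $f$-divergence bounds by localization. Our change-of-measure step is standard and rests on comparing JS divergence with triangular discrimination (Topsøe 2000). Minimax rates that take the better of a source rate and a target rate appear in Hanneke and Kpotufe (2019).

**Positive-unlabeled (PU) learning.** PU learning is OSHeDA with one known class and no shift. In the realizable case, Liu et al. (2002) reach error $\varepsilon$ with $O(d\varepsilon^{-1}\log(1/\varepsilon))$ examples of each kind. Their learner minimizes the number of accepted unlabeled points, an idea our objective builds on. Mansouri and Ben-David (2025) give lower bounds without the logarithm, and Coudray et al. (2023) give fast rates under a margin condition. For a known prior, a special case of Theorem 2 closes the logarithmic gap in the worst case over classes.

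**Techniques.** We adapt the argument of Aden-Ali et al. (2024) that two independently trained classifiers rarely err together. Symmetrization with an enlarged ghost sample goes back to Devroye (1982). Our hard instances resemble the coupon-collector examples for empirical risk minimization (Auer and Ortner 2007) and the claw classes of Mansouri and Ben-David (2025). We analyze them with a list form of Fano's inequality.

## 3 Problem Formulation

**Notations.** Logarithms are natural and $x_+=\max\{0,x\}$. The symbols $\lesssim$ and $\asymp$ hide universal constants. For a loss $L$, let $\mathrm E(P,\varphi)=\mathbb E_P[L(\varphi(X),Y)]$. Hats denote empirical averages. We make the usual measurability assumptions.

**OSHeDA setup.** The domains have distributions $P_s,P_t$ and feature spaces $\mathcal X^s,\mathcal X^t$. Their finite label sets are $\mathcal Y^s$ and $\mathcal Y^t=\mathcal Y^s\cup\{unk\}$. The prior $\lambda=P_t(Y\in\mathcal Y^s)\in(0,1)$ is given, and $P_{t,k}=P_t(\cdot\mid Y\in\mathcal Y^s)$. The learner sees three independent i.i.d. samples:

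- $D_s$, with $n_s\ge1$ labeled points from $P_s$;
- $D_l$, with $n_l$ labeled points from $P_{t,k}$;
- $D_u$, with $n_u$ unlabeled points from $P_t$.

We write $P^u$ for $P$ with every label overwritten by $unk$. A classifier *rejects* a point if it predicts $unk$ there, and *accepts* it otherwise.

**Representation learning.** A model consists of mappings $f_s\in\mathcal F_s$ and $f_t\in\mathcal F_t$ into a space $\mathcal Z$, and a classifier $h\in\mathcal H$ on $\mathcal Z$. We call $(f_s,f_t)$ an *alignment*. The target error, source error, source rejection rate and open-set difference of a model are
$$R=\mathrm E(P_t,h\circ f_t),\qquad S=\mathrm E(P_s,h\circ f_s),\qquad r=1-\mathrm E(P_s^u,h\circ f_s),$$
$$\Delta=\mathrm E(P_t^u,h\circ f_t)-\lambda\,\mathrm E(P_s^u,h\circ f_s).$$
Its domain distances are
$$J=\mathcal D_{JS}(P_s(Z,Y)\,\|\,P_{t,k}(Z,Y)),\qquad J_Z=\mathcal D_{JS}(P_s(Z)\,\|\,P_{t,k}(Z))\le J.$$
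The estimates $\hat S,\hat r,\hat\Delta$ use $D_s$ and $D_u$. For any target classifier we also write $R(\varphi)=\mathrm E(P_t,\varphi)$.

## 4 Theoretical Analysis

All proofs are in Appendix A. We keep the assumption of Pham et al., with the loss rescaled.

**Assumption 1 (Bounded loss).** The loss takes values in $[0,1]$.

### 4.1 Learning bound for OSHeDA (infinite case)

Theorem 1 of Pham et al. states that
$$R\le\lambda S+\Delta+\lambda\sqrt{2J}+\lambda\sqrt{2J_Z}.\tag{1}$$
We begin with an elementary refinement. Let $\omega(p,J)=\min\{\sqrt{2J},\ \sqrt{8pJ}+4J\}$.

**Proposition 1.** Under Assumption 1, every model satisfies
$$|R-\lambda S-\Delta|\le\lambda\,\omega(S,J)+\lambda\,\omega(r,J_Z).$$

**Remark 1.** This implies (1). For the 0-1 loss we have $r\le S$, so for every $\alpha>0$,
$$R\le(1+\alpha)\lambda S+\Delta+8(1+1/\alpha)\lambda J.\tag{2}$$

### 4.2 Learning bound for OSHeDA (finite case)

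Let $\Pi_s(m)$ be the largest number of subsets cut out of $m$ points of $\mathcal X^s\times\mathcal Y^t$ by the sets $\{(x,y):L(h(f_s(x)),y)>v\}$, as $h,f_s,v$ vary. Define $\Pi_t$ in the same way, and put
$$\gamma_s=\frac{\log\Pi_s(2n_s)+\log(e/\delta)}{n_s},\qquad\gamma_u=\frac{\log\Pi_t(2n_u)+\log(e/\delta)}{n_u}.$$
If $\mathcal H\circ\mathcal F_s$ is label-valued with Natarajan dimension $d_s$, then $\Pi_s(m)\le(m+1)m^{d_s}|\mathcal Y^t|^{2d_s}$ by Natarajan's lemma (Shalev-Shwartz and Ben-David 2014, Lemma 29.4). The same holds for the target.

For a pseudo-label model $g$, let
$$J_g=\mathcal D_{JS}(P_s(Z,Y)\,\|\,P_{t,k}(Z,g(Z))),\qquad N_g=\mathbb E_{P_{t,k}}\big[\mathcal D_{JS}(P_{t,k}(g(Z)|Z)\,\|\,P_{t,k}(Y|Z))\big].$$
With $\gamma_s,\gamma_u$ replaced by their Natarajan bounds and $n_l\le n_u$, the remainder in Theorem 2 of Pham et al. has order
$$\lambda\big(\sqrt{J_Z}+\sqrt{J_g}+\sqrt{N_g}+\sqrt{\gamma_s}\big)+\sqrt{\gamma_u}.\tag{3}$$

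**Theorem 1.** Under Assumption 1, with probability at least $1-\delta$, all models satisfy
$$|R-\lambda\hat S-\hat\Delta|\lesssim\underbrace{\lambda\sqrt{(\hat S+\hat r)(J+\gamma_s)}+\sqrt{\hat V\gamma_u}}_{\textbf{zero for a perfect fit}}+\underbrace{\lambda(J+\gamma_s)+\gamma_u}_{\textbf{fast remainder}}+\sqrt{\frac{\lambda(1-\lambda)\log(e/\delta)}{n_u}},$$
where $\hat V=\lambda(\hat S+\hat r)+\hat\Delta_+$. On the same event, $J$ may be replaced by $J_g+N_g$ for any $g$.

**Remark 2.** For $\gamma_s,\gamma_u\le1$, the right side is at most a constant times (3). If $\hat V\lesssim\lambda(J+\gamma_s)+\gamma_u$, only the fast remainder and the last term survive. The last term is the fluctuation of the share of known classes in $D_u$. That fluctuation is common to all models, and it does not appear in the learning rate below.

### 4.3 Minimax rate for OSHeDA

From now on, classifiers are label-valued and $L$ is the 0-1 loss. The *graph dimension* of a class of classifiers is the VC dimension of the sets $\{(x,y):\varphi(x)\ne y\}$, with $y$ ranging over $\mathcal Y^t$.

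**Assumption 2 (Complexity).** The classes $\mathcal H\circ\mathcal F_s$ and $\mathcal H\circ\mathcal F_t$ have graph dimension at most $d$, where $d\ge1$. There are at most $M\in\{1,2,\dots,\infty\}$ alignments.

Fix $\varepsilon,\eta\ge0$. A pair $(P_s,P_t)$ with prior $\lambda$ is *admissible* if some model has $R\le\varepsilon$ and $J\le\eta$. The minimax target error is
$$\mathcal E^*=\sup_{\mathcal H,\mathcal F_s,\mathcal F_t}\ \inf_{\hat\varphi}\ \sup_{(P_s,P_t)\text{ admissible}}\mathbb E\,R(\hat\varphi).$$
The outer supremum is over spaces and classes satisfying Assumption 2. The learner may be randomized and may output any classifier. Define
$$\kappa(n)=\min\Big\{1,\frac dn\log\Big(e+\frac nd\Big)\Big\},\qquad b=\frac d{n_u},\qquad\ell=\log\Big(e+\frac{\lambda n_u}d\Big),$$
$$G(x)=x+b+\frac{b\ell}{\log(e+b\ell/x)},\qquad G(0)=b.$$

**Theorem 2.** Suppose $2\le n_l\le\lambda n_u$, and let
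$$\rho=\min\Big\{\lambda,\ \ \underbrace{\varepsilon+\lambda\kappa(n_l)}_{\textbf{target only}},\ \ \underbrace{G\big(\varepsilon+\lambda\eta+\lambda\kappa(n_s)\big)}_{\textbf{transfer}}+\underbrace{\frac{\lambda\log M}{n_l}}_{\textbf{alignment}}\Big\}.$$
Then
$$\min\{1-\lambda,\rho\}\lesssim\mathcal E^*\lesssim\rho.$$
In particular, $\mathcal E^*\asymp\rho$ whenever $\rho\lesssim1-\lambda$, which covers every $\lambda\le0.99$. For $M=1$, the result also holds with $n_l=0$ and $n_u\ge3$, reading $\kappa(0)=1$ and dropping the alignment term.

The condition $n_l\le\lambda n_u$ says that target labels are scarce, as the OSHeDA setting presumes.

**Remark 3 (Price of heterogeneity).** Misalignment enters linearly, through $\lambda\eta$. Finding the alignment costs $\lambda\log M/n_l$, a term with no counterpart in (3). Once $\log M\ge d\log(e+n_l/d)$, the source does not improve the worst-case rate. This is so even if the source sample is arbitrarily large and a perfect alignment exists.

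**Remark 4 (Price of unknown classes).** Take $\lambda=1/2$, $M=1$, $\varepsilon=\eta=n_l=0$ and $n_s,n_u\ge3d$. With one known class, this is realizable PU learning. Theorem 2 gives
$$\mathcal E^*\asymp\frac d{n_s}\log\frac{n_s}d+\frac d{n_u}\Big(1+\frac{\log(n_u/d)}{\log(e+n_s/n_u)}\Big).$$
Supervised binary learning has rate $d/n$ (Haussler et al. 1994), but here no learner avoids the first logarithm. The samples also interact. The unlabeled term carries a full logarithm when $n_s\asymp n_u$, and none when $n_s\ge n_u^2$.

## 5 Methodology

We now describe a method that attains the rate of Theorem 2. Split $D_u$ into three parts of size $n=\lfloor n_u/3\rfloor$. Let $\hat U_j(\varphi)$ be the fraction of part $j$ that $\varphi$ accepts.

### 5.1 Objective function

For a fixed alignment and $j\in\{1,2\}$, choose $h_j$ to minimize
$$\hat U_j(h\circ f_t)+408\,G\big(\lambda\hat S(h\circ f_s)\big),\tag{4}$$
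with the same tie-breaking rule for both $j$. The objective takes finitely many values, so a minimizer exists. We have not optimized the constant.

The first term rewards rejection. The penalty is steep near zero, which stops the model from rejecting small known-class regions that happen to be overrepresented in $D_u$.

Let $\varphi_j=h_j\circ f_t$. The *candidate* $\bar\varphi$ rejects a point if $\varphi_2$ does, and otherwise follows $\varphi_1$. It therefore accepts only where both classifiers accept.

### 5.2 Selecting the alignment using 2-stage learning

- **Stage 1.** Build one candidate for each alignment. Also build a *target-only* candidate by using $\lceil n_l/2\rceil$ points of $D_l$ as the source sample, setting $f_s=f_t$, and minimizing (4) over $(h,f_t)$. If $\kappa(n_l)=1$, let the target-only candidate reject everything instead.
- **Stage 2.** Return the candidate minimizing $\hat U_3+5\lambda\hat K$, where $\hat K$ is its error on the rest of $D_l$.

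If $\log M/n_l\ge\kappa(n_l)$, we build and return only the target-only candidate.

**Theorem 3.** Suppose Assumption 2 holds, $M\ge2$ and $2\le n_l\le\lambda n_u$. For all $P_s,P_t$, the output satisfies
$$\mathbb E\,R(\hat\varphi)\lesssim\inf_{h,f_s,f_t}\min\Big\{R+\lambda\kappa(n_l),\ \ G\big(R+\lambda J+\lambda\kappa(n_s)\big)+\frac{\lambda\log M}{n_l}\Big\}.$$

**Remark 5.** By (2), the $R$ inside $G$ may be replaced by $\lambda S+\Delta_+$. The method thus competes with the best combination of source error, open-set difference and domain distance, without evaluating that distance.

## 6 Conclusion

We strengthened the learning bounds for OSHeDA and found its minimax target error. The rate is linear in the JS divergence and separates the cost of finding an alignment from the cost of detecting unknown classes.

Theorems 2 and 3 concern expected error up to constant factors, rather than excess error, and they assume a known prior. They leave open the nearly closed-set regime $1-\lambda\ll\rho$. Our results are statistical: we make no claim of computational efficiency and report no experiments.

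## A Proofs

For a target classifier $\varphi$, let $K=\mathrm E(P_{t,k},\varphi)$ and
$$A=\mathbb E_{P_t}\big[\mathbf 1\{Y=unk\}L(\varphi(X),unk)\big],\qquad B=\mathbb E_{P_t}\big[\mathbf 1\{Y\ne unk\}(1-L(\varphi(X),unk))\big].$$
For the analysis, give the unlabeled points their hidden labels. On any part of $D_u$, let $\hat\lambda$ be the share of known labels and $\hat U$ the average of $L(\varphi(X),unk)$. Then
$$R=\lambda K+A,\qquad\mathrm E(P_t^u,\varphi)=\lambda+A-B,\qquad\hat U=\hat\lambda+\hat A-\hat B.\tag{5}$$
Under the 0-1 loss, $A$ is the accepted unknown mass and $B\le\lambda K$ is the rejected known mass.

The function $G$ is continuous and nondecreasing, with $x+b\le G(x)\le x+2b\ell$. Since $x\log(e+b\ell/x)$ is increasing, $G(x)/x$ is nonincreasing. Hence
$$G(x+x')\le G(x)+G(x'),\qquad G(x')\le(1+x'/x)\,G(x),\tag{6}$$
where the second inequality requires $x>0$.

### A.1 Additional Lemmas

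**Lemma 1.** Let a $[0,1]$-valued function $u$ have means $p$ and $q$ under $P$ and $Q$, and let $J=\mathcal D_{JS}(P\|Q)$. Then
$$|p-q|\le\omega(p,J),\qquad|\sqrt p-\sqrt q|\le2\sqrt J,\qquad q\le2p+8J.$$
Moreover, $J\le\mathrm{TV}(P,Q)$.

**Proof of Lemma 1.** Let $\mu=(P+Q)/2$, $dP=(1+w)d\mu$ and $dQ=(1-w)d\mu$. Then
$$2J=\mathbb E_\mu[(1+w)\log(1+w)+(1-w)\log(1-w)].$$
The integrand lies between $w^2$ and $2w^2$. Thus $\mathbb E_\mu w^2\le2J$ and $J\le\mathbb E_\mu|w|=\mathrm{TV}(P,Q)$.

Put $m=(p+q)/2$. We have $p-q=2\,\mathrm{Cov}_\mu(u,w)$ and $\mathrm{Var}_\mu u\le m(1-m)$. By Cauchy–Schwarz,
$$(p-q)^2\le8m(1-m)J\le\min\{2J,\ 4J(p+q)\}.$$
Using $p+q\le2p+|p-q|$ and solving the quadratic gives the first claim. Using $p+q\le(\sqrt p+\sqrt q)^2$ gives the second, which implies the third. ∎

**Lemma 2.** Let $\mathcal C$ be a class of sets with growth function $\Pi$, and let $P_n$ be the empirical measure of $n$ i.i.d. points from $P$. Put $\gamma=(\log\Pi(2n)+\log(8/\delta))/n$. With probability at least $1-\delta$, every function $u=\int_0^1\mathbf 1_{C_v}dv$ with all $C_v\in\mathcal C$ satisfies $|\sqrt{Pu}-\sqrt{P_nu}|\le2\sqrt\gamma$.

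**Proof of Lemma 2.** We use the Vapnik–Chervonenkis relative deviation bounds (Boucheron et al. 2005, Theorem 5.1; Cortes et al. 2019). They state that with probability at least $1-\delta$, all $C\in\mathcal C$ satisfy
$$P(C)-P_n(C)\le2\sqrt{\gamma P(C)},\qquad P_n(C)-P(C)\le2\sqrt{\gamma P_n(C)}.$$
Integrating over $v$ and applying Jensen's inequality gives the same bounds for $u$. Divide by $\sqrt{Pu}+\sqrt{P_nu}$; the claim is trivial if this is zero. ∎

**Lemma 3.** Let all sets of $\mathcal C$ lie in a set $T$. For an integer $W\ge1$, let $N_W$ be the expected number of traces of $\mathcal C$ on $(W+1)n$ i.i.d. points. Then:

(i) $\displaystyle\mathbb E\sup_C\big(P(C)-2P_n(C)\big)_+\le\frac{3(1+\log N_1)}n$.

(ii) For $W\ge2$, $\displaystyle\mathbb E\Big[\sup_C\big(P_n(C)-WP(C)\big)-\frac{2\log N_W}{n\log W}\Big]_+\le\frac2{n\log W}$.

(iii) $N_W\le|\mathcal C|$. If $\mathcal C$ has VC dimension at most $d$, then for all $\theta\in(0,1]$,
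$$\log N_W\le d\log(1/\theta)+\theta(W+1)nP(T).$$

**Proof of Lemma 3.** Draw $n$ groups of $W+1$ i.i.d. points. In each group, designate one uniformly chosen point as the real sample point. Let $X(C)$ and $X'(C)$ count the real and the remaining points in $C$. The remaining points are independent of the real ones, and $\mathbb EX'(C)=WnP(C)$.

For (ii), let $t=\frac12\log W$, so that $t\ge\frac{W-1}{W+1}$. Condition on all the points, and fix a trace with $m_i$ points in group $i$. Averaging over the designations,
$$\mathbb E\,e^{t(X-X')}=\prod_ie^{-tm_i}\Big(1+m_i\frac{W-1}{W+1}\Big)\le1.$$
Jensen's inequality and a sum over traces now give $\mathbb Ee^{tV}\le N_W$ for $V=n\sup_C(P_n(C)-WP(C))$. Since $y_+\le e^y$, we get $\mathbb E(V-t^{-1}\log N_W)_+\le1/t$, which is (ii).

For (i), take $W=1$ and $t=1/3$. Each group contributes to $\mathbb Ee^{t(X'-2X)}$ a factor $1$, $e^{-t}$ or $(e^t+e^{-2t})/2$. All three are at most $1$, so the same argument applies.

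For (iii), suppose $m$ of the points fall in $T$. Sauer's lemma bounds the number of traces by $\sum_{i\le d}\binom mi\le\theta^{-d}(1+\theta)^m$. Finally, $\mathbb E(1+\theta)^m\le e^{\theta(W+1)nP(T)}$. ∎

**Lemma 4.** Consider target classifiers of graph dimension at most $d$, and one part of $D_u$, where $n_u\ge3$. There is a random variable $D\ge0$ with $\mathbb ED\lesssim b$ such that all these classifiers satisfy
$$\hat B(\varphi)\le101\,G(\lambda K(\varphi))+D.$$

**Proof of Lemma 4.** The sets $\{(x,y):y\ne unk,\ \varphi(x)=unk\}$ have VC dimension at most $d$ and lie in a set of mass $\lambda$. For $W\ge2$, Lemma 3(iii) with $1/\theta=(W+1)(e+\lambda n_u/d)$ gives
$$\log N_W\le d(\ell+\log(W+1)+1)\le2d(\ell+\log W).$$
Let $W_j=2^{2^j}$ for $j\ge0$, and define
$$D=\sum_{j\ge0}\Big[\sup_\varphi(\hat B-W_jB)-20b\Big(1+\frac\ell{\log W_j}\Big)\Big]_+.$$
Since $n\ge n_u/5$, Lemma 3(ii) gives $\mathbb ED\le\sum_j2/(n\log W_j)\lesssim b$.

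Fix $\varphi$ and $x>\lambda K(\varphi)$, and put $y=b\ell/x$. Let $W$ be the largest $W_j\le\max\{2,\sqrt y\}$. Then $W^4>\max\{4,y\}$, so $e+y\le W^5$ and $\log W\ge\frac15\log(e+y)$. If $y\le4$, then $Wx=2x$. Otherwise $Wx\le b\ell/\sqrt y\le b\ell/\log(e+y)$. As $B\le x$,
$$\hat B\le Wx+20b+\frac{100\,b\ell}{\log(e+y)}+D\le101\,G(x)+D.$$
Let $x$ decrease to $\lambda K(\varphi)$. ∎

**Lemma 5.** Consider a family of pairs $(\psi,\varphi)$ of source and target classifiers, with both classes of graph dimension at most $d$. Suppose that for some $J\ge0$, every pair satisfies
$$K(\varphi)\le2S(\psi)+8J,\qquad S(\psi)\le2K(\varphi)+8J.$$
Build $\bar\varphi$ as in Section 5.1 by minimizing over this family, with $n'\ge1$ source points and $n_u\ge3$. Then for every pair $(\psi^*,\varphi^*)$,
$$\mathbb E\,R(\bar\varphi)\lesssim G(x^*),\qquad x^*=R(\varphi^*)+\lambda J+\lambda\kappa(n').$$

**Proof of Lemma 5.** *Step 1: a single minimizer.* Let $D'=\sup_\psi(S-2\hat S)_+\le1$. Lemma 3(i) and (iii), with $1/\theta=e+n'/d$, give $\mathbb ED'\lesssim\kappa(n')$. Put $\Xi=2\lambda D'+8\lambda J$. Every pair has $\lambda K\le4\lambda\hat S+\Xi$, so (6) gives
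$$G(\lambda K)\le4G(\lambda\hat S)+G(\Xi).$$
Take empirical averages on the first part of $D_u$. The minimizer $(\psi_1,\varphi_1)$ satisfies
$$\begin{aligned}\hat A(\varphi_1)+G(\lambda K(\varphi_1))&\overset{(a)}\le\hat U_1(\varphi_1)-\hat\lambda+102\,G(\lambda K(\varphi_1))+D\\&\le\hat U_1(\varphi_1)-\hat\lambda+408\,G(\lambda\hat S(\psi_1))+102\,G(\Xi)+D\\&\overset{(b)}\le\hat A(\varphi^*)+408\,G(\lambda\hat S(\psi^*))+102\,G(\Xi)+D.\end{aligned}$$
Here (a) uses (5) and Lemma 4, while (b) uses minimality and $\hat U_1-\hat\lambda\le\hat A$. Each of $\hat A(\varphi^*)$, $\lambda\hat S(\psi^*)$ and $\Xi$ has mean $\lesssim x^*$. Taking expectations and using (6),
$$\mathbb E\hat A(\varphi_1)+\lambda\,\mathbb EK(\varphi_1)\lesssim G(x^*).\tag{7}$$

*Step 2: combining the two minimizers.* Condition on the source sample, so that $\varphi_1$ and $\varphi_2$ are i.i.d. Let $q(x)$ be the conditional probability that $\varphi_1$ accepts $x$, and let $a$ be the conditional mean of $\hat A(\varphi_1)$. With $\nu=P_t(X\in\cdot\,,Y=unk)$, the conditional mean of $A(\bar\varphi)$ is $\int q^2d\nu$.

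For $i\ge0$, let $T_i=\{x:2^{-i-1}<q(x)\le2^{-i}\}$ and $\nu_i=\nu(T_i)$. These sets do not depend on $D_u$. Apply Lemma 3(i) and (iii) to the sets $\{(x,unk):x\in T_i,\ \varphi(x)\ne unk\}$. This gives
$$2^{-i-1}\nu_i\le\int_{T_i}q\,d\nu\le2a+\frac3n\big(1+d\log(1/\theta)\big)+6\theta\nu_i.$$
Choosing $\theta=2^{-i}/24$ yields $\nu_i\le2^{i+2}\big(2a+3d(i+5)/n\big)$. Therefore
$$\int q^2d\nu\le\sum_{i\ge0}4^{-i}\nu_i\le16a+144\,d/n.$$
Also $K(\bar\varphi)\le K(\varphi_1)+K(\varphi_2)$. The claim follows from (5), (7) and $d/n\le5b\le5G(x^*)$. ∎

**Hard instances.** Take integers $1\le k\le d$, $s\ge1$ and $m\ge2s$. Take $p>0$ such that
$$kmp\le1/2,\qquad t:=\lambda ksp\le1-\lambda.$$
The space $\mathcal X^t$ consists of two points $o,o'$ and $k$ *blocks* $\{i\}\times[m]$ of *cells*. For $\theta\in[m]^k$, the cells $(i,\theta_i)$ are *special* and the others are *ordinary*. All known examples have label $1$.

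Let $\varphi_\theta$ reject $o'$ and the special cells, and predict $1$ elsewhere. These classifiers take two values, agree on $o$ and $o'$, and never reject two cells of one block. Their graph dimension is therefore at most $k$.

Let $Q^+$ put mass $p$ on each cell and the rest on $o$. Obtain $Q_\theta$ from $Q^+$ by moving the mass of the special cells to $o$. We use two targets:

- The *separable* target has $P_{t,k}=Q_\theta$, and $P_t$ puts unknown-class mass $s\lambda p$ on each special cell.
- The *noisy* target, defined for $s\ge2$, has $P_{t,k}=Q^+$, and $P_t$ puts unknown-class mass $(s-1)\lambda p$ on each special cell.

The remaining unknown mass lies on $o'$. In both targets, special cells have total mass $s\lambda p$ and ordinary cells have mass $\lambda p$. We consider four scenarios.

| Scenario | Target | Source | Alignments | Model giving $\varphi_\theta$ |
|---|---|---|---|---|
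| (a) | noisy | $Q^+$ | $1$ | $R=\lambda kp,\ J=0$ |
| (b) | separable | $Q^+$ | $1$ | $R=0,\ J\le kp$ |
| (c) | separable | $Q_\theta$ | $1$ | $R=J=0$ |
| (d) | separable | point mass | $m^k$ | $R=J=0$ |

In (a)–(c), $\mathcal X^s$ and $\mathcal Z$ are copies of $\mathcal X^t$, the mappings are the identifications, and $\mathcal H=\{\varphi_\theta\}$. The bound on $J$ in (b) follows from Lemma 1. In (d), $\mathcal Z=\{1,unk\}$, the only $h$ is the identity, $f_s\equiv1$, and $\mathcal F_t=\{\varphi_\theta\}$.

**Lemma 6.** Let $n'=n_l+n_s$ in scenario (c), and $n'=n_l$ otherwise. Suppose that $n'p\le\frac1{32}\log(m/s)$ and that
$$n_us\lambda p\le\tfrac18\qquad\text{or}\qquad n_us\lambda p\log s\le\tfrac1{16}\log(m/s).\tag{8}$$
Then every learner has expected target error at least $t/16$ for some $\theta$.

**Proof of Lemma 6.** Draw $\theta$ uniformly. Fix a block $i$ and the other coordinates of $\theta$. Let $\mathbb P_j$ be the law of the data and the learner's randomness when $\theta_i=j$. Let $I\subseteq[m]$ index the cells of block $i$ that the learner rejects, and let $E_j=\{j\in I,\ |I|\le s\}$.

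Outside $E_j$, the learner accepts the special cell or rejects at least $s$ ordinary cells. Either way, it incurs error at least $s\lambda p/2$ in this block. It thus suffices to prove $\pi:=\frac1m\sum_j\mathbb P_j(E_j)\le7/8$ and to sum over blocks.

We define a product law $\mathbb P_0$ that does not depend on $j$, by modifying the law of each observation.

- At most $n'$ labeled observations have a law depending on $\theta$, and this law is $Q_\theta$. Move mass $p$ from $o$ back to $(i,j)$. With $v=Q_\theta(o)$ we have $v-p\ge1/2$, so the KL divergence of the original law from the modified one is $v\log\frac v{v-p}\le2p$.
- For an unlabeled observation, move mass $(s-1)\lambda p$ from $(i,j)$ to $o'$. The KL divergence is at most $s\lambda p\log s$, and the total variation distance is at most $s\lambda p$.

At most $s$ of the events $E_j$ occur at once. Hence $\pi_0:=\frac1m\sum_j\mathbb P_0(E_j)\le z$, where $z=s/m\le1/2$.

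Under the second condition in (8), $\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le\frac18\log(1/z)$. Data processing and convexity give the same bound for the binary divergence $\mathrm{kl}(\pi\|\pi_0)$. The function $\mathrm{kl}(\frac34\|z)-\frac18\log(1/z)$ is decreasing on $(0,\frac12]$ and positive at $\frac12$. If $\pi>3/4$, we would get $\mathrm{kl}(\pi\|\pi_0)\ge\mathrm{kl}(\frac34\|z)>\frac18\log(1/z)$, a contradiction. So $\pi\le3/4$.

Under the first condition in (8), replace the law of $D_u$ in each $\mathbb P_j$ by its law under $\mathbb P_0$. This changes $\pi$ by at most $1/8$, and the previous argument applies to the new laws. So $\pi\le7/8$. ∎

### A.2 Proof of main theorems

**Proof of Proposition 1.** By (5), $\Delta=A-B+\lambda r$. Hence
$$R-\lambda S-\Delta=\lambda(K-S)+\lambda(B/\lambda-r).$$
Apply Lemma 1 to $L(h(z),y)$ under the two joint laws, where its means are $S$ and $K$. Then apply it to $1-L(h(z),unk)$ under the two marginal laws, where its means are $r$ and $B/\lambda$. ∎

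**Proof of Theorem 1.** Use all of $D_u$. Let $\zeta=\lambda-\hat\lambda$ and $\Gamma=\lambda(J+\gamma_s)+\gamma_u$. By (5), $\hat\Delta=\hat A-\hat B+\lambda\hat r-\zeta$, so
$$R-\lambda\hat S-\hat\Delta=\lambda(K-\hat S)+(B-\lambda\hat r)+(A-\hat A)+(\hat B-B)+\zeta.\tag{9}$$
The integrands of $S,r,A,B$ are integrals of indicators of loss level sets or their complements. For $r,A,B$ the loss is evaluated at the label $unk$, and for $A,B$ the sets are intersected with a fixed set. The resulting growth functions are at most $\Pi_s$ or $\Pi_t$.

Apply Lemma 2 to these four classes and Bernstein's inequality to $\hat\lambda$, each with failure probability $\delta/5$. Together with Lemma 1, this gives for all models
$$|\sqrt{\lambda K}-\sqrt{\lambda\hat S}|+|\sqrt B-\sqrt{\lambda\hat r}|\lesssim\sqrt{\lambda(J+\gamma_s)},$$
$$|\sqrt A-\sqrt{\hat A}|+|\sqrt B-\sqrt{\hat B}|\lesssim\sqrt{\gamma_u},\qquad|\zeta|\lesssim\sqrt{\frac{\lambda(1-\lambda)\log(e/\delta)}{n_u}}+\gamma_u.$$
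If $|\sqrt x-\sqrt y|\le\sigma$, then $|x-y|\le2\sigma\sqrt y+\sigma^2$. In absolute value, the first two terms of (9) are therefore $\lesssim\lambda\sqrt{(\hat S+\hat r)(J+\gamma_s)}+\Gamma$. The next two are $\lesssim\sqrt{(\hat A+\hat B)\gamma_u}+\gamma_u$.

The same inequalities give $\hat B\lesssim\lambda\hat r+\Gamma$, and we have $\hat A\le\hat\Delta_++\hat B+|\zeta|$. Hence
$$\sqrt{(\hat A+\hat B)\gamma_u}\lesssim\sqrt{\hat V\gamma_u}+\Gamma+|\zeta|.$$
Substituting into (9) proves the bound.

Finally, $P_{t,k}(Z,g(Z))$ and $P_{t,k}(Z,Y)$ have the same $Z$-marginal, so their JS divergence equals $N_g$. Since $\sqrt{\mathcal D_{JS}}$ is a metric (Endres and Schindelin 2003), $J\le2(J_g+N_g)$. ∎

**Proof of Theorem 3.** For a fixed alignment, Lemma 1 verifies the hypothesis of Lemma 5. Its candidate therefore satisfies
$$\mathbb E\,R(\bar\varphi)\lesssim\inf_hG\big(R+\lambda J+\lambda\kappa(n_s)\big).\tag{10}$$
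We claim that the target-only candidate satisfies
$$\mathbb E\,R(\bar\varphi)\lesssim\inf_{h,f_t}R+\lambda\kappa(n_l).\tag{11}$$
If $\kappa(n_l)=1$, its error is $\lambda$. Otherwise, apply Lemma 5 with $J=0$, and use $\kappa(\lceil n_l/2\rceil)\le2\kappa(n_l)$ and $G(x)\le x+2b\ell$. Since $\log(e+y)/y$ is decreasing and $n_l\le\lambda n_u$, we have $b\ell\le\lambda\kappa(n_l)$. This proves (11).

If $\log M/n_l\ge\kappa(n_l)$, the first expression in the theorem is the smaller one, and (11) finishes the proof. Otherwise, condition on the at most $M+1$ candidates, which are independent of the Stage 2 data. Taking maxima over the candidates, let
$$D_1=\max(A-2\hat A)_+,\qquad D_2=\max(\hat B-2B)_+,\qquad D_3=\max(K-2\hat K)_+.$$
Put $D_0=D_1+2D_2+5\lambda D_3$. Lemma 3 for finite classes and $1/n_u\le\lambda/n_l$ give $\mathbb ED_0\lesssim\lambda\log M/n_l$.

By (5) and $B\le\lambda K$, every candidate satisfies
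$$\hat U_3+5\lambda\hat K-\hat\lambda=\hat A-\hat B+5\lambda\hat K\ge(R-D_0)/2.$$
For a fixed candidate, the left side has mean at most $5R$. Since $\hat\varphi$ minimizes the left side, its conditional expected error is at most $10\min R+\mathbb ED_0$, with the minimum taken over candidates. Take expectations and use (10), (11) and $\log M/n_l<\kappa(n_l)$. ∎

**Proof of Theorem 2.** *Upper bound.* Rejecting everything has error $\lambda$. For $M\ge2$, Theorem 3 gives the other two expressions in $\rho$. For $M=1$, use whichever of (10) and (11) gives the smaller bound. Note that (10) does not use $D_l$, and (11) is not needed when $n_l=0$.

*Lower bound.* Let $\tau=\min\{1-\lambda,\rho\}/10$. We show that $\mathcal E^*\gtrsim\tau$.

First suppose $\varepsilon\ge\tau$. Put known mass $\tau$ and unknown mass $\tau$ on one point. Put the remaining known mass on a second point and the remaining unknown mass on a third. Let the source be a copy of $P_{t,k}$, and let the only model be a Bayes classifier. This instance is admissible, and every classifier has error at least $\tau$.

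Now suppose $\varepsilon<\tau$, so that $\lambda\kappa(n_l)\ge\tau$. Set
$$c=1/256,\qquad t=c\tau,\qquad\Lambda=\log(e\lambda/\tau)\ge1.$$
We will use the following fact, for $y>0$ and $z\in(0,1]$:
$$yz\le\log(e+y)\quad\Longrightarrow\quad\log(e+y)\le2\log(e/z).\tag{12}$$
It is immediate for $y\le e$. For $y>e$, we have $yz\le\sqrt{2y}$, so $e+y\le2y\le4/z^2$.

Applying (12) with $y=n_l/d$ and $z=\tau/\lambda$ gives
$$n_l\tau/\lambda\le2d\Lambda,\tag{13}$$
which also holds when $n_l=0$. In each case below, we give an admissible hard instance with $\lambda ksp=t$ that satisfies Lemma 6. This yields $\mathcal E^*\ge c\tau/16$.

*Case 1: the alignment term is at least $\tau$.* Then $M\ge2$. Let $\Lambda'=\min\{\log M,d\Lambda\}$, so that $n_l\tau/\lambda\le2\Lambda'$ by (13). Use scenario (d) with
$$N=\lfloor\Lambda'/\log2\rfloor\ge1,\qquad k=\min\{d,N\},\qquad m=2^{\lfloor N/k\rfloor},\qquad s=1,\qquad p=\frac t{\lambda k}.$$
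Then $m^k\le M$, $2\le m\le e^\Lambda$ and $k\log m\ge\Lambda'/4$. Hence $kmp\le ce<1/2$ and
$$n_lp\le2c\Lambda'/k\le8c\log m=\tfrac1{32}\log m.$$
Condition (8) holds because $\log s=0$.

*Case 2: the alignment term is less than $\tau$, or absent.* Then $G(\varepsilon+\lambda\eta+\lambda\kappa(n_s))\ge9\tau$. Let $x_0>0$ be the largest of $\varepsilon$, $\lambda\eta$ and $\lambda\kappa(n_s)$, and use scenario (a), (b) or (c), respectively. By (6), $G(x_0)\ge3\tau$. Put $x_1=\min\{x_0,\tau\}$ and
$$k=d,\qquad s=\lceil(\tau/x_1)^2\rceil,\qquad p=\frac t{\lambda ds},\qquad m=\Big\lfloor\frac1{2dp}\Big\rfloor.$$
We have $\lambda dp\le cx_1^2/\tau\le x_0$, so the instance is admissible. In scenario (a), $x_0=\varepsilon<\tau$ ensures $s\ge2$. Also $kmp\le1/2$ and $m/s\ge\lambda/(4t)\ge e^\Lambda$.

We first check the condition on labeled data. By (13), $n_lp\le2c\Lambda$. In scenario (c) we have $x_1/\lambda\le\kappa(n_s)$, so (12) gives
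$$\frac{n_sx_1}{\lambda d}\le2\Big(\Lambda+\log\frac\tau{x_1}\Big)\le\frac{2\Lambda\tau}{x_1}.$$
Since $p\le cx_1^2/(\lambda d\tau)$, it follows that $n_sp\le2c\Lambda$. In every scenario, therefore, $n'p\le4c\Lambda\le\frac1{32}\log(m/s)$.

It remains to check (8), in which $n_us\lambda p=t/b$. Since $G(x_0)\ge3\tau$, one of the three terms of $G(x_0)$ is at least $\tau$.

- If $x_0\ge\tau$, then $s=1$, and the second condition in (8) holds.
- If $b\ge\tau$, then $t/b\le c$, and the first condition holds.
- Otherwise, $x_0<\tau\le b\ell/w$, where $w=\log(e+b\ell/x_0)\ge1$. Then $\log s\le\log2+2\log(\tau/x_0)\le3w$. Moreover, (12) with $y=\lambda/b$ and $z=\tau/\lambda$ gives $\ell\le2\Lambda$. Hence
$$(t/b)\log s\le3c\ell\le6c\Lambda\le\tfrac1{16}\log(m/s),$$
and the second condition holds.

Lemma 6 thus applies in every case, which completes the proof. ∎
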